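\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\e}{\mathbf e}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\xf}{x^{\mathrm{feas}}}
\newcommand{\gf}{\gamma^{\mathrm{feas}}}

\begin{document}
\title{\textbf{The Worst-Case Complexity of Penalty Decomposition for Mean-Variance-CVaR Portfolios with a Fixed Cardinality Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mousavi, Salahi and Boukouvalas solve sparse mean-variance-CVaR problems by penalty decomposition with a four-block coordinate descent (BCD) method. Their analysis gives no rate. We determine the best rate that is independent of the numbers of assets and scenarios. For bounded data, a fixed penalty parameter, a fixed cardinality bound $k\ge2$ and more than $2k$ assets, the BCD method needs $\Theta(\epsilon^{-3/2})$ sweeps in the worst case to meet its stopping test. This order lies strictly between the usual convex and nonconvex bounds, $\epsilon^{-1}$ and $\epsilon^{-2}$. The upper bound needs no strong convexity or constraint qualification. The lower bound persists if all convex blocks are merged into one. We also treat the complete algorithm with a residual test in the inner loop, on a larger class in which individual scenarios may be large. There, reaching consensus error $\epsilon_O$ and stationarity error $\epsilon_S$ takes $\Theta(\min\{\epsilon_O^{-2}\epsilon_S^{-2},\epsilon_O^{-3}\epsilon_S^{-3/2}\})$ sweeps in the worst case.
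\end{abstract}

\section{Introduction}
Variance measures the ordinary fluctuation of a portfolio, and conditional value at risk (CVaR) measures its large losses. Both are convex. A limit on the number of assets held makes the selection problem nonconvex, and penalty decomposition is a common way to reduce it to a sequence of easy subproblems. The cost of this approach depends on how long that sequence is.

We study this question for the model of Mousavi, Salahi and Boukouvalas \cite{MSB}:
\begin{equation}\label{P}\tag{$P$}
\begin{aligned}
\min_{x\in\mathbb R^n,\ \gamma\in\mathbb R}\quad& f(x,\gamma):=\lambda_1x^TAx-\lambda_2(\Psi^Tx-\delta\|x-\phi\|_1)+\lambda_3R(x,\gamma)\\
\text{subject to}\quad&\e^Tx=1,\quad L\le x\le U,\quad \eta\circ x\ge0,\quad\|x\|_0\le k,
\end{aligned}
\end{equation}
where
\[
R(x,\gamma):=\gamma+\frac1{m(1-\beta)}\sum_{j=1}^m(-d_j^Tx-\gamma)^+ .
\]
Here $A\succeq0$ is the covariance matrix, $\Psi$ the return vector, $\delta\ge0$ the cost of trading away from $\phi$, and $d_1,\dots,d_m$ the scenarios. The confidence level is $\beta\in(0,1)$, and the signs of $\eta$ say which assets may be sold short. The weights are nonnegative and sum to one, with $\lambda_3>0$. As in \cite{MSB}, the scenarios are supplied separately from $A$ and $\Psi$.

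The algorithm of \cite{MSB} adapts the method of Lu and Zhang \cite{LZ}. It makes three copies of $x$ and applies block coordinate descent (BCD) to each penalty subproblem. The guarantees in \cite{LZ,MSB}, and those for the inexact variants in \cite{KL,LLS}, concern accumulation points. A sufficient decrease argument gives a step of length at most $\epsilon$ within $O(\epsilon^{-2})$ sweeps. The closest quantitative result we know has this order: Mousavi et al.\ \cite{MKBK} prove an $O(\epsilon^{-2})$ bound for a safeguarded variant with a smooth, possibly nonconvex objective. The exponent $2$ is sharp in general smooth nonconvex optimization \cite{CDHS,CGT}, whereas gradient descent on a convex function needs only $O(\epsilon^{-1})$ steps \cite{Nes}. Linear rates are known for related sparse methods, but they are asymptotic with instance-dependent constants \cite{LP}, or they assume restricted strong convexity \cite{JTK,LB}.

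We show that for the BCD method of \cite{MSB} the exponent is $3/2$. Our results assume $n>2k$ and penalty parameters $\rho\ge1$, and their constants do not depend on $n$ or $m$.
\begin{itemize}
\item For bounded data and a bounded initial value, the inner stopping test with tolerance $\epsilon_I$ is met within $O(k^{5/4}\epsilon_I^{-3/2})$ sweeps (Theorem \ref{thm:upper}).
\item For every fixed $k\ge2$, $\rho$, $\beta$ and choice of weights, some bounded instances with about $\epsilon_I^{-1/2}$ assets need $\Omega(\epsilon_I^{-3/2})$ sweeps. Merging all convex blocks does not help (Theorem \ref{thm:lower}).
\item Suppose that the inner loop uses the residual test of \cite{LZ} with tolerance $\epsilon_S$, and that the bound on the scenarios is relaxed to a lower bound on CVaR. For fixed $k\ge2$ and fixed parameters, the complete algorithm with outer tolerance $\epsilon_O$ needs $\Theta(\min\{\epsilon_O^{-2}\epsilon_S^{-2},\epsilon_O^{-3}\epsilon_S^{-3/2}\})$ sweeps in the worst case. For equal tolerances this is $\Theta(\epsilon^{-4})$ (Theorem \ref{thm:outer}).
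\end{itemize}
The upper bound rests on one observation. If an asset enters the support with weight $\vartheta$, the objective falls by order $\vartheta^2$, while the decrease still available is at most of order $\vartheta$ plus the step length. So the support cannot change often until little decrease is left. We combine this with the proximal gradient inequality of \cite{BT}, the small-gradient argument of \cite{Nes}, and a thresholding estimate like those in \cite{LB}. The lower bound is a chain construction, a device familiar from \cite{CDHS}. Ours is a chain of hedges with a convex objective, and the cardinality constraint is what forces the wealth to pass through each asset in turn.

Section \ref{sec:family} recalls the algorithms, builds the hard instances and solves the BCD subproblems on them. Section \ref{sec:analysis} proves the three theorems. The lemmas are proved in the appendix.

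\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product, and $t^+=\max(t,0)$ for a scalar $t$. The all-ones vector is $\e$, the unit vectors are $e_i$, and $\Pi$ is the orthogonal projector onto $\e^\perp$. The indicator of a statement is $\mathbf 1[\cdot]$.

\section{A Hard Family for the Penalty Decomposition Algorithm}\label{sec:family}

\subsection{Methodology}
Let
\[
\X=\{x:\e^Tx=1\},\quad \Y=\{y:\eta\circ y\ge0,\ \|y\|_0\le k\},\quad \Z=\{z:L\le z\le U\},\quad \W=\X\cap\Z .
\]
The penalty function of \cite{MSB} is
\begin{align*}
q_\rho(x,y,z,w,\gamma)={}&\lambda_1x^TAx-\lambda_2\Psi^Tx+\lambda_2\delta\|z-\phi\|_1+\lambda_3R(w,\gamma)\\
&+\rho\big(\|x-y\|^2+\|x-z\|^2+\|x-w\|^2\big).
\end{align*}

\noindent\textbf{Algorithm 1} (BCD, \cite{MSB}). Start from $(y_0,z_0,w_0,\gamma_0)\in\Y\times\Z\times\W\times\mathbb R$. Sweep $l=1,2,\dots$ minimizes $q_\rho$ exactly over $x\in\X$, then $y\in\Y$, then $z\in\Z$, then $(w,\gamma)\in\W\times\mathbb R$. The result is $(x_l,y_l,z_l,w_l,\gamma_l)$.
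\medskip

We call $\min_{x\in\X}q_\rho(x,y_0,z_0,w_0,\gamma_0)$ the \emph{initial value}. The minimizers $x_l,z_l,w_l$ are unique. If $\gamma_l$ is not unique, we take the smallest minimizer. To obtain $y_l$, one zeroes the entries of $x_l$ with $\eta_ix_{l,i}<0$ and then keeps $k$ entries of largest absolute value \cite[Lemma 2.2]{MSB}. We denote the kept index set by $S_l$. Ties may be broken arbitrarily.

\medskip\noindent\textbf{Algorithm 2} (penalty decomposition, \cite{MSB}). The inputs are $\rho^{(0)}\ge1$, $r>1$, a starting point, a feasible pair $(\xf,\gf)$, and a number $\Upsilon>0$ that bounds both $f(\xf,\gf)$ and the initial value from above. For $j=0,1,\dots$, run Algorithm 1 with $\rho^{(j)}=r^j\rho^{(0)}$ until an inner test holds. Stop if the outer test holds. Otherwise start the next run from the last iterate, unless its initial value for $\rho^{(j+1)}$ exceeds $\Upsilon$. In that case restart from $(\xf,\xf,\xf,\gf)$.
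\medskip

The inner test of \cite{MSB}, applied for $l\ge2$, and the outer test are
\begin{gather}
\max_{u\in\{x,y,z,w,\gamma\}}\frac{\|u_l-u_{l-1}\|_\infty}{\max(\|u_l\|_\infty,1)}\le\epsilon_I,\label{inner}\\
\|x_l-y_l\|_\infty+\|x_l-z_l\|_\infty+\|x_l-w_l\|_\infty\le\epsilon_O.\label{outer}
\end{gather}
A short step says little about stationarity when $\rho$ is large. We therefore also consider the inner test used in the theory of \cite{LZ}, with a fixed tolerance:
\begin{equation}\label{residual}
\|\Pi\nabla_xq_\rho(x_l,y_l,z_l,w_l,\gamma_l)\|\le\epsilon_S .
\end{equation}
The other blocks are exactly optimal after each sweep. Thus \eqref{outer} and \eqref{residual} together give an approximate KKT point of \eqref{P} restricted to $S_l$, that is, an approximate Lu--Zhang point.

By the \emph{two-block method} we mean the variant that keeps only the copy $y$. It alternately minimizes $f(x,\gamma)+\rho\|x-y\|^2$ over $(x,\gamma)\in\W\times\mathbb R$ and over $y\in\Y$.

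\begin{definition}
Let $M\ge2$. A feasible instance of \eqref{P} is \emph{$M$-regular} if $n>2k$, the numbers $\|A\|,\|\Psi\|,\|L\|_\infty,\|U\|_\infty$ are at most $M$, and $R(w,\gamma)\ge-M\|w\|$ on $\W\times\mathbb R$. It is \emph{$M$-bounded} if, in addition, $\|d_j\|\le M$ for all $j$.
\end{definition}
Since $R(w,\gamma)\ge-\frac1m\sum_jd_j^Tw$, the condition on $R$ holds whenever the mean scenario has norm at most $M$.

\subsection{The instances}\label{sec:instances}
Fix $k\ge2$, $\beta$ and the weights. Choose integers $n,p$ and reals $\alpha$ and $\bar\rho\ge1$ with
\begin{equation}\label{params}
0<\alpha\le10^{-5},\qquad 2k^2\le p\le10^{-7}\min\{n,\alpha^2n^2\}.
\end{equation}
Put $\tau=1/n$, $a=64\tau^2$ and $b=(a/\alpha)\sum_{i=1}^p i\,e_i$. Then
\begin{equation}\label{small}
ap\le10^{-5}\min\{\tau,\alpha^2\},\quad ap^2\le10^{-12},\quad k\tau\le10^{-3}\alpha,\quad \|b\|_\infty\le10^{-5}\alpha,\quad\|b\|\le10^{-8}.
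\end{equation}
Assets $1,\dots,p$ form the \emph{chain}, and asset $n$ is the \emph{sink}. A set $\B$ of $k-2$ further assets fills the spare places in the support. The remaining assets, at least $n/2$ of them, are \emph{idle}. Chain assets and idle assets are called \emph{ordinary}.

Take $A=0$, $\delta=0$, $\phi=0$, $\Psi=\eta=\tau\e$ and $U=-L=2\e$. The return term is then constant on $\X$. The scenarios are built from the affine function
\[
g_0(w)=w_n+\alpha-b^Tw
\]
and from the family $\mathcal G$ of the following $J=p-1+2(k-2)$ affine functions:
\[
g_i(w)=\tau(4w_i-3)-w_{i+1}\quad(1\le i<p),\qquad\pm(w_i-5\tau)\quad(i\in\B).
\]
The function $g_0$ creates a weak drift along the chain. The function $g_i$ asks for a small hedge in asset $i+1$ when asset $i$ holds most of the wealth.

Form a list of $2J$ pairs $(\sigma,g)$, consisting of $J$ copies of $(4\bar\rho\alpha/J,\,g_0)$ and the pair $(4\bar\rho\tau,\,g)$ for each $g\in\mathcal G$. Let $m=\lfloor2J/\min(\beta,1-\beta)\rfloor+1$. Each pair contributes the scenario
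\[
d=-\frac{m(1-\beta)\sigma}{\lambda_3}\big(\nabla g+g(0)\e\big),
\]
and the other $m-2J$ scenarios are zero. Every run starts from $y_0=z_0=w_0=\xf$ and $\gamma_0=\gf=0$, where
\[
\xf=\big(1-2\tau-5(k-2)\tau\big)e_2+2\tau e_3+5\tau\sum_{i\in\B}e_i .
\]

\begin{lemma}\label{lem:scen}
For every $w\in\X$, the only minimizer of $R(w,\cdot)$ is $\gamma=0$, and
\begin{equation}\label{hinge}
\lambda_3R(w,0)=4\bar\rho\alpha\,g_0(w)^++4\bar\rho\tau\sum_{g\in\mathcal G}g(w)^+ .
\end{equation}
The instance is $2$-regular, $f(\xf,0)\le4\bar\rho\alpha^2$, and
\[
\max_j\|d_j\|\le\frac{48\bar\rho}{\beta\lambda_3}\max\{p\tau,\ \alpha(1+\alpha\sqrt n)\}.
\]
\end{lemma}

The iterates will stay in the following region. Let $\chi(t)=\tau/100+4\tau(t-0.6)^+$.

\begin{definition}\label{def:chain}
Let $x\in\X$ and $2\le j\le p-1$. Label the neighbors $\{j',j''\}=\{j-1,j+1\}$ so that $x_{j'}\ge x_{j''}$, and put $V=x_j+\max(x_{j'},3\tau)$. We call $x$ a \emph{chain point with leader $j$} if
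\begin{itemize}
\item[(a)] $x_j\ge x_{j'}$ and $|V-1|\le10^{-3}$;
\item[(b)] $-\tau/100\le x_{j''}\le\chi(x_j)$;
\item[(c)] $x_{j+1}\ge\tau(x_j-0.8)$;
\item[(d)] $|x_i|\le\tau/100$ for all ordinary $i\notin\{j-1,j,j+1\}$;
\item[(e)] $|x_i-5\tau|\le\tau/2$ for $i\in\B$, and $-0.6\alpha\le x_n\le0$.
\end{itemize}
For the two-block method we omit the lower bound on $x_n$.
\end{definition}
The point $\xf$ is a chain point with leader $2$.

\subsection{Subproblems of Algorithm 1}

\subsubsection{Subproblem of $y$}
\begin{lemma}\label{lem:y}
At a chain point, $0.4995\le x_j\le1.001$, $x_{j'}\le0.5005$ and $\chi(x_j)\le1.62\tau$. Every solution $y$ agrees with $x$ on $\B\cup\{j,j'\}$ and vanishes elsewhere, for a suitable labeling if the neighbors tie. The number $\kappa:=\tau(1-\e^Ty)$ satisfies $|\kappa-\tau(1-V)|\le10^{-7}\tau$.
\end{lemma}

\subsubsection{Subproblem of $w$ and $\gamma$}
Consider minimizing $\lambda_3R(w,\gamma)+\rho\|w-v\|^2$ over $\W\times\mathbb R$. Algorithm 1 uses the center $v=x$. The $x$-step of the two-block method is the same problem with $v=y+\kappa\e$, the projection of $y$ onto $\X$. At a chain point, either center lies in $\X$ and satisfies
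\begin{equation}\label{center}
\begin{gathered}
0.49\le v_j\le1.01,\qquad-\tau/100\le v_i\le0.51\quad(i\ne j\text{ ordinary}),\qquad\textstyle\sum_{i\le p}|v_i|\le2,\\
|v_i-5\tau|\le\tau\quad(i\in\B),\qquad-0.6\alpha\le v_n\le\tau .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:w}
Let $v\in\X$ satisfy \eqref{center}. The solution $(w,0)$ is the same for all $0<\rho\le\bar\rho$. It has $w_i=5\tau$ for $i\in\B$ and $|w_n+\alpha|\le\alpha/100$. For ordinary $i$,
\[
w_i=v_i+\zeta_i+\nu\mathbf 1[i=j+1],\qquad\zeta_i=t+\theta ai\,\mathbf 1[i\le p]-4\tau\nu\mathbf 1[i=j],
\]
where $t\in\mathbb R$, $\frac14\le\theta\le\frac65$, $0\le\nu\le2\tau$ and $|\zeta_i|\le10^{-4}\tau$. Moreover,
\[
\big|w_{j+1}-\max\{v_{j+1},\tau(4v_j-3)\}\big|\le10^{-4}\tau,
\]
and $\nu=0$ if $v_{j+1}\ge1.5\tau$.
\end{lemma}

\subsubsection{Subproblems of $z$ and $x$}
A chain point lies in the box, so $z=x$. The next $x$-iterate, denoted by $\hat x$, is the projection of $(y+z+w)/3$ onto $\X$. Thus
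\begin{equation}\label{next}
\hat x=\tfrac13(y+x+w+\kappa\e)\quad\text{(Algorithm 1)},\qquad \hat x=w\quad\text{(two-block method)}.
\end{equation}
In particular, a sweep from a chain point does not depend on $\rho\le\bar\rho$.

\section{Complexity Analysis}\label{sec:analysis}
We first bound the number of sweeps for one penalty subproblem, from above and from below. We then count the sweeps of the complete algorithm.

\subsection{Analysis of Algorithm 1}
For a run on an arbitrary instance, put
\[
Q_l=\frac{q_\rho(x_l,y_l,z_l,w_l,\gamma_l)}{\rho},\qquad s_l=\|x_{l+1}-x_l\|,\qquad\sigma_l=s_{l-1}+s_l,\qquad\vartheta_l=\min_{i\in S_l}|y_{l,i}|,
\]
where $\sigma_l$ is defined for $l\ge2$. The first lemma is a dimension-free form of \cite[Lemma 3.1]{MSB}.

\begin{lemma}\label{lem:bound}
Let the instance be $M$-regular, let $\rho\ge1$, and let the initial value be at most $M$. Then for $l\ge1$,
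\begin{gather*}
\|x_l\|\le8M\sqrt k,\qquad\|y_l\|_1\le8Mk,\qquad-4M^2\sqrt k\le\rho Q_l\le M,\\
\rho\big(\|x_l-y_l\|^2+\|x_l-z_l\|^2+\|x_l-w_l\|^2\big)\le12M^2\sqrt k .
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:ineq}
Let the instance be $M$-regular, let $\rho\ge1$, and put $K_0=\sqrt2(M+3)$.
\begin{itemize}
\item[(i)] For all $l,t\ge1$,
\begin{equation}\label{key}
Q_{l+1}\le Q_t+3\|x_t-x_l\|^2-3\|x_t-x_{l+1}\|^2+2\vartheta_l\|y_t\|_1\mathbf 1[S_t\ne S_l].
\end{equation}
\item[(ii)] For $l\ge2$, $\|y_l-y_{l-1}\|_\infty\le K_0\sigma_l$. On an $M$-bounded instance, the left side of \eqref{inner} is at most $K_0\sigma_l$.
\item[(iii)] The left side of \eqref{residual} is at most $2(M+3)\rho s_l$. It equals $6\rho s_l$ if $A=0$.
\end{itemize}
\end{lemma}
Part (ii) is where the splitting of \cite{MSB} matters. Its $x$-block is a smooth problem on a hyperplane, so a jump in $y$ forces $x$ to move.

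\begin{theorem}\label{thm:upper}
Let the instance be $M$-regular, let $\rho\ge1$, and let the initial value be at most $M$. There is a constant $C$, depending only on $M$, such that the following holds.
\begin{itemize}
\item[(i)] For $0<\xi\le1$, we have $\sigma_l\le\xi$ for some
\[
2\le l\le2+C\min\{k^{5/4}\xi^{-3/2},\ k^{1/2}\rho^{-1}\xi^{-2}\}.
\]
\item[(ii)] If the instance is $M$-bounded and $0<\epsilon_I\le1$, then Algorithm 1 meets \eqref{inner} within $Ck^{5/4}\epsilon_I^{-3/2}$ sweeps.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) follows from part (i) with $\xi=\epsilon_I/K_0$, by Lemma \ref{lem:ineq}(ii). For (i), suppose that $\sigma_l>\xi$ for $2\le l\le N$. Taking $t=l$ in \eqref{key} gives $Q_l-Q_{l+1}\ge3s_l^2$. Hence
\begin{equation}\label{dec}
Q_{l-1}-Q_{l+1}\ge\tfrac32\sigma_l^2 .
\end{equation}
Summing over even $l\le N$ and using Lemma \ref{lem:bound} gives $N\le1+7M^2\sqrt k/(\rho\xi^2)$. This is the second term of the minimum.

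For the first term, put $D=16M\sqrt k$, which bounds the distance between any two $x$-iterates. Put also $K=6D+16MkK_0$ and $E_l=Q_l-Q_{N+1}$.

\emph{Intervals with constant support.} Let $S_l$ be constant on $[l_0,l_1]\subseteq[1,N]$, and let $h=\lfloor(l_1-l_0)/3\rfloor$. Sum \eqref{key} with $t=l_1$ over $l_0\le l<l_0+h$. Since $Q_l$ is nonincreasing, this gives $h(Q_{l_0+h}-Q_{l_1})\le3D^2$. By \eqref{dec}, $Q_{l_0+h}-Q_{l_0+3h}\ge\frac32h\xi^2$. Therefore $h\le\sqrt2D/\xi$, and the interval contains at most $5D/\xi+3$ indices.

\emph{Changes of support.} Let $2\le l\le N$ and $S_l\ne S_{l-1}$. An index in $S_l\setminus S_{l-1}$ shows that $\vartheta_l\le\|y_l-y_{l-1}\|_\infty\le K_0\sigma_l$. So \eqref{key} with $t=N+1$ gives
\[
E_{l+1}\le6Ds_l+16Mk\,\vartheta_l\le K\sigma_l\le2DK\le K^2 .
\]
With \eqref{dec}, we obtain $E_{l-1}\ge E_{l+1}+E_{l+1}^2/K^2$. If $E_{l+1}>0$, it follows that
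\begin{equation}\label{recip}
\frac1{E_{l+1}}-\frac1{E_{l-1}}\ge\frac1{K^2+E_{l+1}}\ge\frac1{2K^2}.
\end{equation}

\emph{Counting.} Fix $\omega>0$. Let $N'$ be the last index in $[1,N]$ with $E_{N'}\ge\omega$, or $N'=1$ if there is none. For $2\le l<N'$, the differences on the left of \eqref{recip} are nonnegative, and their sum is at most $2/\omega$. So the support changes at most $4K^2/\omega$ times in this range. Also $E_{N'+1}<\omega$, so \eqref{dec} gives $N-N'\le1+2\omega/\xi^2$. Altogether,
\[
N\le\Big(\frac{4K^2}\omega+1\Big)\Big(\frac{5D}\xi+3\Big)+\frac{2\omega}{\xi^2}+2 .
\]
The choice $\omega=K\sqrt{D\xi}$ gives $N=O(K\sqrt D\,\xi^{-3/2})$. For fixed $M$ we have $K\sqrt D=O(k^{5/4})$.
\end{proof}

The next lemma describes the run on the hard instances.

\begin{lemma}\label{lem:path}
Run Algorithm 1 or the two-block method on the instance of Subsection \ref{sec:instances}, with $\rho\le\bar\rho$ and any tie-breaking. List the $x$-iterates beginning with $\xf$. Then each of the first $\lfloor pn^2/300\rfloor$ of them is a chain point $x$, and its successor satisfies
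\[
\|\hat x-x\|_\infty\ge\tfrac43\tau^2,\qquad\|\hat x\|_\infty\le1.001 .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Fix $k\ge2$, $\rho\ge1$, $\beta\in(0,1)$ and weights with $\lambda_3>0$. There is $c>0$ with the following property. For every sufficiently small $\epsilon_I$, there are a $2$-bounded instance with $n=\lfloor\epsilon_I^{-1/2}\rfloor$ and $m=O(n)$, and a feasible starting point of value at most $1$, from which Algorithm 1 makes at least $c\,\epsilon_I^{-3/2}$ sweeps before \eqref{inner} holds. This is true for any tie-breaking, and even if only the $x$-term of \eqref{inner} is tested. It is also true for the two-block method.
\end{theorem}

\begin{proof}
Use Subsection \ref{sec:instances} with
\[
\bar\rho=\rho,\qquad\alpha=n^{-1/2},\qquad p=\big\lfloor n\min\{10^{-7},\beta\lambda_3/(48\rho)\}\big\rfloor .
\]
For large $n$, condition \eqref{params} holds, and Lemma \ref{lem:scen} gives $\|d_j\|\le1$ and $f(\xf,0)\le1$. By Lemma \ref{lem:path}, the $x$-term of \eqref{inner} exceeds $\tau^2\ge\epsilon_I$ for at least $\lfloor pn^2/300\rfloor=\Omega(n^3)$ sweeps.
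\end{proof}

The choices $A=0$ and $\delta=0$ are not essential. For each $n$, the bound for Algorithm 1 persists for all sufficiently small $A\succeq0$ and $\delta\ge0$. Otherwise, take runs that stop early while $(A,\delta)\to0$. They are bounded by Lemma \ref{lem:bound}, and limits of exact block minimizers are exact block minimizers. A subsequence would thus converge to an unperturbed run that stops early.

\subsection{Analysis of Algorithm 2}
The trajectory in Lemma \ref{lem:path} is the same for all $\rho\le\bar\rho$. Warm starts therefore cannot shorten it, and this lets us treat the complete algorithm.

\begin{theorem}\label{thm:outer}
Fix $k\ge2$, $M\ge2$, $r>1$, $\rho^{(0)}\ge1$, $\beta\in(0,1)$ and weights with $\lambda_3>0$. Consider runs of Algorithm 2 with $\Upsilon\le M$. The following holds for all sufficiently small tolerances, with constants depending only on the fixed parameters.
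\begin{itemize}
\item[(i)] With tests \eqref{inner} and \eqref{outer}, the worst-case total number of sweeps over $M$-bounded instances is $\Omega(\epsilon_I^{-3/2})$ and $O(\epsilon_I^{-3/2}\log(1/\epsilon_O))$.
\item[(ii)] With tests \eqref{residual} and \eqref{outer}, the worst-case total number of sweeps over $M$-regular instances is
\[
\Theta\big(\min\{\epsilon_O^{-2}\epsilon_S^{-2},\ \epsilon_O^{-3}\epsilon_S^{-3/2}\}\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The restart rule ensures that every inner run has initial value at most $\Upsilon\le M$. By Lemma \ref{lem:bound}, test \eqref{outer} holds once $\rho^{(j)}\ge36M^2\sqrt k/\epsilon_O^2$. So there are $O(\log(1/\epsilon_O))$ inner runs, all with $\rho^{(j)}=O(\epsilon_O^{-2})$. Theorem \ref{thm:upper}(ii) now gives the upper bound in (i).

For (ii), apply Lemma \ref{lem:ineq}(iii) and Theorem \ref{thm:upper}(i) with $\xi=\epsilon_S/(2(M+3)\rho^{(j)})$. The $j$th inner run takes
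\[
O\big(\min\{\rho^{(j)}\epsilon_S^{-2},\ (\rho^{(j)}/\epsilon_S)^{3/2}\}\big)
\]
sweeps. Summing each of the two geometric series gives the claim.

\emph{Lower bounds.} For (i), apply Theorem \ref{thm:lower} to the first inner run, with $\Upsilon=1$. For (ii), use Subsection \ref{sec:instances} with
\[
\alpha=5\epsilon_O,\qquad\bar\rho=\frac1{4\alpha^2},\qquad n=\Big\lfloor\sqrt{\bar\rho/(r\epsilon_S)}\Big\rfloor,\qquad p=\big\lfloor10^{-7}\min\{n,\alpha^2n^2\}\big\rfloor .
\]
Here $n^2=\Theta(\epsilon_O^{-2}\epsilon_S^{-1})$ and $\alpha^2n^2=\Theta(\epsilon_S^{-1})$. For small tolerances, \eqref{params} holds and $\bar\rho\ge\rho^{(0)}$. By Lemma \ref{lem:scen}, we may take $\Upsilon=1$.

Let $j^*$ be the last index with $\rho^{(j^*)}\le\bar\rho$. We claim that the first $\lfloor pn^2/300\rfloor$ sweeps of Algorithm 2 all take place, belong to inner runs with $j\le j^*$, and form a single run of Algorithm 1 with parameter $\bar\rho$. A sweep from a chain point does not depend on $\rho\le\bar\rho$. So the claim follows by induction from Lemma \ref{lem:path} and three facts about the iterates of such a run.

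First, the outer test fails, because $|x_n-w_n|\ge0.39\alpha>\epsilon_O$ by Lemma \ref{lem:w}.

Second, no restart occurs on passing to a parameter $\rho\le\bar\rho$. Indeed, $q_{\bar\rho}$ is nonincreasing along the run, so
\[
\min_{u\in\X}q_\rho(u,y,z,w,0)\le q_{\bar\rho}(x,y,z,w,0)\le f(\xf,0)\le\Upsilon .
\]

Third, the inner run $j^*$ does not end. By Lemmas \ref{lem:ineq}(iii) and \ref{lem:path}, its residual is at least $8\rho^{(j^*)}\tau^2>8(\bar\rho/r)\tau^2\ge8\epsilon_S$.

This proves the claim. Finally, $pn^2=\Theta(\min\{\alpha^2n^4,n^3\})$, which is the asserted order.
\end{proof}

In the instances used for (ii), the scenario norms grow as the tolerances shrink. We do not claim that (ii) is sharp on the smaller class of $M$-bounded instances.

\section{Conclusion}
For bounded data, fixed $k\ge2$ and fixed $\rho\ge1$, the convergence theorem for the BCD method of \cite{MSB} can be supplemented by a dimension-free bound of order $\epsilon_I^{-3/2}$, and by none of smaller order. With the residual test, the worst-case cost of the complete algorithm on $M$-regular instances is determined in both tolerances.

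The lower bounds are asymptotic. Their constants are too small to predict running times at the tolerances used in \cite{MSB}. They also concern these algorithms and not the problem, since a Lu--Zhang point can be found by solving one convex program on any feasible support. The sharp dependence on $k$, and the need for the logarithm in Theorem \ref{thm:outer}(i), remain open.

\begin{thebibliography}{99}
\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2 (2009).
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184 (2020).
\bibitem{CGT} C. Cartis, N. I. M. Gould and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.} 20 (2010).
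\bibitem{JTK} P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. arXiv:1410.5137.
\bibitem{KL} C. Kanzow and M. Lapucci. Inexact penalty decomposition methods for optimization problems with geometric constraints. arXiv:2210.05379.
\bibitem{LLS} M. Lapucci, T. Levato and M. Sciandrone. Convergent inexact penalty decomposition methods for cardinality-constrained problems. \emph{J. Optim. Theory Appl.} 188 (2021).
\bibitem{LP} G. Li and T. K. Pong. Calculus of the exponent of Kurdyka--\L ojasiewicz inequality and its applications to linear convergence of first-order methods. \emph{Found. Comput. Math.} 18 (2018).
\bibitem{LB} H. Liu and R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841.
\bibitem{LZ} Z. Lu and Y. Zhang. Sparse approximation via penalty decomposition methods. \emph{SIAM J. Optim.} 23 (2013). arXiv:1205.2334.
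\bibitem{MKBK} A. Mousavi, M. Kimiaei, S. Babaie-Kafaki and V. Kungurtsev. A safeguarded quasi-Newton penalty decomposition method for minimization over sparse symmetric sets. arXiv:2601.12383.
\bibitem{MSB} A. Mousavi, M. Salahi and Z. Boukouvalas. Sparse extended mean-variance-CVaR portfolios with short-selling. arXiv:2404.00605.
\bibitem{Nes} Yu. Nesterov. How to make the gradients small. \emph{Optima} 88 (2012).
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:scen}}
\begin{proof}
On $\X$, the scenario of a pair $(\sigma,g)$ has loss $-d^Tw=m(1-\beta)\sigma g(w)/\lambda_3$. At most $2J<m\min(\beta,1-\beta)$ losses are nonzero. So the right derivative of $R(w,\cdot)$ at $0$ is at least $1-\frac{2J}{m(1-\beta)}>0$, and the left derivative is at most $1-\frac{m-2J}{m(1-\beta)}<0$. This proves the first claim and \eqref{hinge}. In particular $R\ge0$ on $\X\times\mathbb R$, and the instance is $2$-regular.

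At $\xf$ we have $g_0\le\alpha$ and $g\le0$ for all $g\in\mathcal G$. Hence $f(\xf,0)\le4\bar\rho\alpha^2$.

The vector $\nabla g+g(0)\e$ has norm at most $2$ for $g\in\mathcal G$, and at most $2+\alpha\sqrt n$ for $g=g_0$. Since $m(1-\beta)\le3J/\beta$ and $J\le2p$, the bound on $\|d_j\|$ follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:y}}
\begin{proof}
The three numerical bounds follow from (a). If $x_{j'}<3\tau$, then $x_j\ge0.99$, and (c) gives $x_{j'}\ge x_{j+1}\ge0.19\tau$. So $x_{j'}$ always exceeds $x_n$ and the entries in (d). The entries indexed by $\B\cup\{j\}$ are at least $4.5\tau$, so they exceed these entries and also $x_{j''}$. Since $\eta>0$, the $y$-step keeps the $k$ largest positive entries, and this identifies $y$. Finally, $|\e^Ty-V|\le6k\tau\le10^{-7}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:w}}
\begin{proof}
Let $w$ be the projection of $v$ onto the polyhedron
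\[
\{u\in\X:\ g_0(u)\le0,\ g_j(u)\le0,\ u_i=5\tau\ (i\in\B)\}.
\]
We estimate $w$ and then show that it solves the subproblem. We use \eqref{small} throughout.

Starting from $v$, set entry $n$ to $-1.1\alpha$, add $2\tau$ to entry $j+1$, set the entries in $\B$ to $5\tau$, and restore the budget on one idle asset. The resulting point lies in the polyhedron and is within $3\alpha$ of $v$. Hence $\|w-v\|\le3\alpha$. The KKT conditions give
\begin{equation}\label{kkt}
w-v=t\e+\theta\alpha(b-e_n)+\nu(e_{j+1}-4\tau e_j)+\sum_{i\in\B}\omega_ie_i,
\end{equation}
with $\theta,\nu\ge0$ and $\theta g_0(w)=\nu g_j(w)=0$. This is the stated formula on the ordinary assets.

On each idle asset, $w_i-v_i=t$. Thus $|t|\le3\alpha\sqrt{2/n}\le\alpha/100$. Also $|b^Tw|\le2\|b\|_\infty+3\alpha\|b\|\le\alpha/100$, so $g_0(w)\le0$ gives $w_n\le-0.99\alpha$. It follows that $\theta\alpha=v_n+t-w_n\ge\alpha/4$. Therefore $g_0(w)=0$, which yields $|w_n+\alpha|\le\alpha/100$ and $\theta\le6/5$.

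If $\nu>0$, then $g_j(w)=0$, that is,
\[
v_{j+1}+t+\theta a(j+1)+\nu=\tau\big(4(v_j+t+\theta aj-4\tau\nu)-3\big).
\]
So in all cases $\nu\le1.1\tau+|t|$. Sum \eqref{kkt} over $i\notin\B$ and use $\e^T(w-v)=0$ to get
\[
(n-k+2)\,t=\theta\alpha-\tfrac12\theta ap(p+1)-(1-4\tau)\nu-\sum_{i\in\B}(5\tau-v_i).
\]
Thus $(n-k+1)|t|\le1.3\cdot10^{-5}$, and $|t|\le2\cdot10^{-5}\tau$. Consequently $\nu\le2\tau$, $|\omega_i|\le2\tau$ and $|\zeta_i|\le10^{-4}\tau$. Complementarity gives
\[
w_{j+1}=\max\{v_{j+1}+\zeta_{j+1},\ \tau(4v_j-3)+4\tau\zeta_j\},
\]
which implies the last two assertions of the lemma.

For $1\le i<p$ with $i\ne j$, we have $w_i\le0.52$ and $w_{i+1}\ge-\tau/50$, so $g_i(w)<0$. Moreover,
\[
2\rho\theta\alpha\le4\bar\rho\alpha,\qquad2\rho\nu\le4\bar\rho\tau,\qquad2\rho|\omega_i|\le4\bar\rho\tau .
\]
Hence \eqref{kkt}, multiplied by $2\rho$, is the subgradient condition for $w$ to minimize the sum of \eqref{hinge} and $\rho\|\cdot-v\|^2$ over $\X$. Since $\|w\|_\infty<2$, the point $w$ is also the minimizer over $\W$.
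\end{proof}

\subsection{Proof of Lemma \ref{lem:bound}}
\begin{proof}
Drop the index $l$, and let $\pi^2=\|x-y\|^2+\|x-z\|^2+\|x-w\|^2$. Then
\[
\|y\|\le\|x_S\|\le\|z_S\|+\pi\le M\sqrt k+\pi .
\]
So $\|x\|\le M\sqrt k+2\pi$ and $\|w\|\le M\sqrt k+3\pi$. Exact block minimization does not increase $q_\rho$, and therefore
\[
M\ge q_\rho\ge\rho\pi^2-3M\pi-M^2\sqrt k\ge-4M^2\sqrt k .
\]
Using $3M\pi\le\frac92M^2+\frac12\rho\pi^2$, we obtain $\rho\pi^2\le12M^2\sqrt k$. Hence $\|x\|\le8M\sqrt k$ and $\|y\|_1\le\sqrt k\|x\|\le8Mk$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ineq}}
\begin{proof}
(i) Let $G(x)=(\lambda_1x^TAx-\lambda_2\Psi^Tx)/\rho$ and
\[
H(x)=\min_{z\in\Z}\Big\{\frac{\lambda_2\delta}\rho\|z-\phi\|_1+\|x-z\|^2\Big\}+\min_{w\in\W,\,\gamma}\Big\{\frac{\lambda_3}\rho R(w,\gamma)+\|x-w\|^2\Big\}.
\]
The function $H$ is a sum of two Moreau envelopes of convex functions. It is convex, its gradient at $x_l$ is $2(x_l-z_l)+2(x_l-w_l)$, and the minimizers $z$ and $w$ are nonexpansive functions of $x$.

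Put $g=x_l-y_l$ and $P(u)=q_\rho(u,y_l,z_l,w_l,\gamma_l)/\rho$. Expanding the squares gives
\[
P(u)=G(u)+\big[H(x_l)+\nabla H(x_l)^T(u-x_l)\big]+\big[\|g\|^2+2g^T(u-x_l)\big]+3\|u-x_l\|^2 .
\]
Take $u=x_t$. The first bracket is at most $H(x_t)$. Since $g^Ty_l=0$,
\[
\|x_t-y_t\|^2\ge\|g\|^2+2g^T(x_t-y_t-g)=\|g\|^2+2g^T(x_t-x_l)-2g^Ty_t .
\]
Thus $P(x_t)\le Q_t+2g^Ty_t+3\|x_t-x_l\|^2$. The point $x_{l+1}$ minimizes the $6$-strongly convex function $P$ on $\X$, so
\[
Q_{l+1}\le P(x_{l+1})\le P(x_t)-3\|x_t-x_{l+1}\|^2 .
\]
It remains to bound $g^Ty_t$. If $\eta_ix_{l,i}<0$, then $g_i=x_{l,i}$ and $g_iy_{t,i}\le0$. For any other index, $g_i=0$ if $i\in S_l$, and $|g_i|\le\vartheta_l$ if $i\notin S_l$. Hence $g^Ty_t\le\vartheta_l\sum_{i\notin S_l}|y_{t,i}|$, which proves \eqref{key}.

(ii) Let $B=\lambda_1A+3\rho I$, so that $\|B\|\le(M+3)\rho$. Optimality of $x_{l+1}$ means
\begin{equation}\label{xopt}
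\Pi\big(2Bx_{l+1}-2\rho(y_l+z_l+w_l)-\lambda_2\Psi\big)=0 .
\end{equation}
Subtract the same equation for $l-1$. Nonexpansiveness gives $\|z_l-z_{l-1}\|\le s_{l-1}$ and $\|w_l-w_{l-1}\|\le s_{l-1}$. Therefore
\[
\|\Pi(y_l-y_{l-1})\|\le(M+3)s_l+2s_{l-1}.
\]
Since $n>2k$, the vector $y_l-y_{l-1}$ has a zero entry, say at $i_0$. Its $i$th entry then equals $(e_i-e_{i_0})^T\Pi(y_l-y_{l-1})$, so $\|y_l-y_{l-1}\|_\infty\le K_0\sigma_l$.

The number $\gamma_l$ is the $\lceil\beta m\rceil$th smallest of the losses $-d_j^Tw_l$. On an $M$-bounded instance it follows that $|\gamma_l-\gamma_{l-1}|\le Ms_{l-1}$. Every numerator in \eqref{inner} is thus at most $K_0\sigma_l$.

(iii) By \eqref{xopt}, the vector in \eqref{residual} equals $2\Pi B(x_l-x_{l+1})$. Since $x_l-x_{l+1}\perp\e$, both claims follow.
\end{proof}

\subsection{Proof of Lemma \ref{lem:path}}
\begin{proof}
Algorithm 1 has $x_1=\xf$. In the two-block method, $y_0$ is the result of the $y$-step at $\xf$. So in both methods the list is generated from $\xf$ by \eqref{next}, as long as it consists of chain points.

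Let $x$ be a chain point with leader $j$, and let $j'$ be the neighbor kept by $y$. Put $c=1/3$ for Algorithm 1 and $c=1$ for the two-block method. Lemma \ref{lem:y} gives $|\kappa|\le0.0011\tau$. By Lemma \ref{lem:w} and \eqref{next},
\begin{equation}\label{held}
\hat x_i=x_i+c\big(\kappa+\zeta_i+\nu\mathbf 1[i=j+1]\big)\qquad(i\in\{j,j'\}).
\end{equation}
In particular, $|\hat x_j-x_j|\le0.002\tau$. Let $h=\tau(4x_j-3)\le1.004\tau$. Put $h_{j+1}=h$, and $h_i=-\infty$ for $i\ne j+1$. For every ordinary $i$, up to an error of at most $0.002\tau$,
\begin{equation}\label{approx}
\hat x_i\approx\tfrac13\big(y_i+x_i+\max(x_i,h_i)\big)\quad\text{(Algorithm 1)},\qquad\hat x_i\approx\max(y_i,h_i)\quad\text{(two-block)}.
\end{equation}
We first check Definition \ref{def:chain} for $\hat x$ with the same $j$, except for the first inequality in (a).

\emph{Conditions (d) and (e).} We have $y\ge0$ and $\frac23\cdot0.01+0.002<0.01$. So \eqref{approx} gives (d), and also $\hat x_i\ge-\tau/100$ for every ordinary $i$. For Algorithm 1,
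\[
\hat x_i-5\tau=\tfrac13\big(2(x_i-5\tau)+\kappa\big)\quad(i\in\B),\qquad\hat x_n=\tfrac13(x_n+w_n+\kappa)\in[-0.6\alpha,0].
\]
For the two-block method, $\hat x_i=5\tau$ on $\B$ and $\hat x_n=w_n<0$. This proves (e).

\emph{Condition (b).} We have $y_{j''}=0$ and $h^+\le\chi(x_j)-\tau/100$. By \eqref{approx},
\[
\hat x_{j''}\le\max\{\tfrac23\chi(x_j),h^+\}+0.002\tau\le\chi(x_j)-0.001\tau\le\chi(\hat x_j).
\]
So the smaller neighbor of $j$ in $\hat x$ satisfies (b). The first inequality also gives $\hat x_{j''}<1.1\tau$.

\emph{Condition (c).} If $x_j<0.78$, then $\tau(\hat x_j-0.8)<-\tau/100\le\hat x_{j+1}$. If $x_j\ge0.78$, then \eqref{approx} gives
\[
\hat x_{j+1}\ge\min\big\{\tfrac13\big(\tau(x_j-0.8)+h\big),\,h\big\}-0.002\tau\ge\tau(x_j-0.8)+0.05\tau\ge\tau(\hat x_j-0.8).
\]

\emph{The bound on $V$.} If $x_{j'}\le2\tau$, then both neighbors stay below $3\tau$ by \eqref{approx}. If $x_{j'}>2\tau$, then the term $\nu\mathbf 1[j'=j+1]$ vanishes by Lemma \ref{lem:w}, and $j'$ remains the larger neighbor. In both cases \eqref{held} gives
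\[
\hat V-V=c(\kappa+\zeta_j)+c\,u\,(\kappa+\zeta_{j'})\qquad\text{for some }u\in[0,1].
\]
Thus $|\hat V-V|\le0.003\tau$, which settles the case $|V-1|<5\cdot10^{-4}$. Otherwise, Lemma \ref{lem:y} shows that $\kappa$ has the sign of $1-V$ and that $|\kappa|\ge4\cdot10^{-4}\tau>|\zeta_i|$. Then $V$ moves toward $1$ without passing it. Hence $|\hat V-1|\le10^{-3}$, and it follows that $\|\hat x\|_\infty\le1.001$.

\emph{The length of the step.} Write $\{j,j'\}=\{i,i+1\}$. By \eqref{held},
\begin{equation}\label{drift}
(\hat x_{i+1}-\hat x_i)-(x_{i+1}-x_i)=
\begin{cases}c\big(\theta a+(1+4\tau)\nu\big)&\text{if }i=j,\\ c(\theta a-4\tau\nu)&\text{if }i=j-1.\end{cases}
\end{equation}
Since $\theta a\ge16\tau^2$ and $4\tau\nu\le8\tau^2$, this is at least $\frac83\tau^2$. Hence $\|\hat x-x\|_\infty\ge\frac43\tau^2$.

\emph{A change of leader.} If $\hat x_j$ is at least as large as both neighbors, then $\hat x$ is a chain point with leader $j$. Otherwise $\hat x_{j'}>\hat x_j$, and \eqref{drift} forces $j'=j+1$. By Lemma \ref{lem:y} and \eqref{held}, both $\hat x_j$ and $\hat x_{j+1}$ then lie in $[0.49,0.51]$.

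If $j+1\le p-1$, then $\hat x$ is a chain point with leader $j+1$. Indeed, $\hat V$ is the same for both leaders. We have $|\hat x_{j+2}|\le\tau/100$ by (d), which gives the new conditions (b) and (c). We have $|\hat x_{j-1}|\le\chi(\hat x_j)=\tau/100$, which gives the new condition (d). So the iterates remain chain points until each of the leaders $2,\dots,p-1$ has been replaced in turn.

\emph{The time spent with one leader.} When $j$ becomes the leader, $x_j-x_{j+1}\ge0.48$. The leader is replaced only when this difference becomes negative. By \eqref{held} and the bounds on $x_{j''}$ and $\hat x_{j''}$, one sweep changes the difference by at most $3\tau$.

When the difference is at most $0.4$, we have $x_{j+1}\ge0.09$, so $j'=j+1$ and $\nu=0$. By \eqref{drift}, it then falls by at most $\theta a\le77\tau^2$ per sweep. Each leader therefore lasts at least $0.39/(77\tau^2)\ge n^2/200$ sweeps. Since $(p-2)n^2/200\ge pn^2/300$, the lemma follows.
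\end{proof}

\end{document}
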